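# Record Halving: The minimax regret of learning a VC class along a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification when the instances are the successive states of an unknown finite Markov chain that need not mix. We present an algorithm, called Record Halving (RH), and a matching lower bound. Suppose that the concept class has VC dimension $d$, all stationary probabilities are at least $e^{-L}$, and the entropy production over $T$ rounds is at most $K$. For $L\ge\max\{d,3\ln 2T\}$, the minimax regret is

$$\min\Big\{T,\ \sqrt{(1+K)\,T\,L^{\lfloor\log_2 d\rfloor}}\Big\}$$

up to a factor $(\log dT)^{O(\log 2d)}$. The rate is the same for noiseless and adversarial labels. RH rests on two facts. First, a rule that excludes one labeling of every $2k$ points yields such a rule for $k$ points, except on blocks of time that set a record in a certain asymmetric relation. Second, a reversible chain sets few records in any asymmetric relation. A change of measure extends the analysis to irreversible chains and non-Markov processes. The lower bound uses nested random walks on graphs of large girth.

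## I. Introduction

A concept class can be learned from independent examples when its VC dimension is finite [1]. Learning from arbitrary sequences requires finite Littlestone dimension [2], [3], which already fails for thresholds on the line. Markov chains are a basic model of data between these extremes.

Most guarantees for VC classes under dependence use one of three assumptions. First, the process may be assumed to mix, so that distant examples are nearly independent [4], [5]. Such bounds say little before the mixing time, which can be exponential in the number of bits describing a state. Second, the conditional law of each instance may be constrained, for example to have bounded density with respect to a fixed measure [6], [7]. For a walk that makes local moves in a large space, this density is large. Third, the learner may be given a simulator of the process [8].

We make none of these assumptions. We describe a chain by its logarithmic size $L$ and its entropy production $K$, which measures how well the trajectory can be distinguished from a stationary trajectory run backwards. We propose an algorithm, *Record Halving* (RH), that knows neither parameter and has regret $\widetilde O\big(\sqrt{(1+K)TL^{\lfloor\log_2d\rfloor}}\big)$ for every fixed $d$. We then show that the exponents of $T$, $1+K$ and $L$ are simultaneously optimal. Thus each doubling of the VC dimension multiplies the number of examples needed by one factor of $L$.

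The closest earlier work is that of Aldous and Vazirani [9], who introduced learning along a random walk without a mixing assumption. For an Occam algorithm whose hypotheses satisfy a monotonicity condition, they proved a mistake bound $O(\sqrt T\log(1/\pi(x_0)))$, where $\pi(x_0)$ is the stationary probability of the start state. This leaves open what is achievable for general classes and general chains, which is the question addressed here. Several of our tools come from elsewhere. Rules that exclude label patterns are used in universal learning [10]. Experts that guess past labels appear in [3], and our aggregation step is that of [11]. Our record bound is an operator version of the splitting of a path at its maximum in fluctuation theory [12, Ch. XII]. The lower bound uses the secret sharing scheme of [13] to hide labels in other instances, in the spirit of [14].

## II. RH Algorithm

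Let $\mathcal C$ be a class of maps $\mathcal X\to\{0,1\}$ with VC dimension at most $d\ge1$, and put

$$h=\lfloor\log_2d\rfloor .$$

The instances $X_0,\dots,X_T$, where $T\ge4$, form an irreducible Markov chain on a finite set $V\subseteq\mathcal X$. It has transition matrix $P$, stationary law $\pi$ and initial law $\mu$. The learner knows $\mathcal C$ and $T$, but not $V$, $P$ or $\mu$. It observes $X_0$, and in round $t=1,\dots,T$:

1. it observes $X_t$ and outputs $p_t\in[0,1]$, its probability of predicting 1;
2. it observes a label $y_t\in\{0,1\}$ and pays $|p_t-y_t|$.

The labels may depend arbitrarily on the trajectory and on the outputs $p_t$. The regret is

$$R=\sup_{c\in\mathcal C}\mathbb E\sum_{t=1}^T\big(|p_t-y_t|-|c(X_t)-y_t|\big).$$

In the *realizable* case, $y_t=c(X_t)$ for a fixed $c\in\mathcal C$, and $R$ is the expected number of mistakes.

Let $\pi_{\min}=\min_x\pi(x)$ and $P^*(x,y)=\pi(y)P(y,x)/\pi(x)$. The *entropy production* $\Sigma$ (cf. [15]) is the relative entropy of the trajectory with respect to the time reversal of a stationary trajectory. By the chain rule,

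$$\Sigma=\mathrm{KL}(\mu\|\pi)+\sum_{t=0}^{T-1}\mathbb E\,\mathrm{KL}\big(P(X_t,\cdot)\,\|\,P^*(X_t,\cdot)\big).\tag{1}$$

For a reversible chain only the first term remains, so $\Sigma\le\ln(1/\pi_{\min})$.

Let $R^*(T,d,L,K)$ be the supremum, over classes of VC dimension at most $d$, of the minimax regret against chains with $\pi_{\min}\ge e^{-L}$ and $\Sigma\le K$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### A. Halving an exclusion rule

A *rule of order $k$* is a map $\sigma:\mathcal X^k\to\{0,1\}^k$. Fix $c\in\mathcal C$, and apply it to tuples coordinatewise. The rule is *valid on* $B\subseteq\mathcal X$ if $\sigma(u)\ne c(u)$ for all $u\in B^k$. A valid rule of order one predicts perfectly, since $c(x)=1-\sigma(x)$.

Because $2^{h+1}>d$, every tuple of length $2^{h+1}$ has a labeling that no concept realizes. Choosing one for each tuple defines a rule $\sigma^0$ that is valid everywhere, for every concept. We will halve its order $h+1$ times.

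Let $\sigma$ have order $2k$, and fix a linear order on $\mathcal X^k$. For distinct $u,v\in\mathcal X^k$, concatenate them in increasing order and apply $\sigma$. Write $\sigma(u|v)$ for the half of the output in the positions of $u$, and $\sigma(v|u)$ for the other half. Say that $v$ *forces* $u$ if

$$v=u\qquad\text{or}\qquad\sigma(v|u)=c(v).$$

Given a finite nonempty set $B'$ and a *pivot* $v_0\in(B')^k$, define the *derived rule* of order $k$ by the first case that applies:

$$\sigma'(u)=\begin{cases}\text{the complement of }c(u),&u\in(B')^k,\\ \sigma(u|v),&v\text{ is the least tuple in }(B')^k\text{ that forces }u,\\ \sigma(u|v_0),&\text{no tuple in }(B')^k\text{ forces }u.\end{cases}\tag{2}$$

This construction uses the values of $c$ only on $B'$.

For finite nonempty sets $B,B'$, write $B\succ B'$ if every $v\in(B')^k$ is forced by some $u\in B^k$ that is itself forced by no tuple in $(B')^k$. This relation depends on $\sigma$ and $c$.

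**Proposition 1 (Halving).** *The relation $\succ$ is asymmetric: $B\succ B'$ and $B'\succ B$ never both hold. Moreover, if $\sigma$ is valid on $B\cup B'$ and $B\not\succ B'$, then some pivot $v_0\in(B')^k$ makes the rule (2) valid on $B$.*

*Proof.* If $B\succ B'$, some tuple in $B^k$ is forced by no tuple in $(B')^k$. If $B'\succ B$, every tuple in $B^k$ is forced by one. This proves asymmetry.

Suppose $B\not\succ B'$. Then there is $v_0\in(B')^k$ such that every $u\in B^k$ that forces $v_0$ is forced by a tuple in $(B')^k$. Take this pivot and let $u\in B^k$.

The first case of (2) clearly gives $\sigma'(u)\ne c(u)$. In the second case, $v\ne u$ and $\sigma(v|u)=c(v)$, so validity of $\sigma$ gives $\sigma(u|v)\ne c(u)$. In the third case, $u$ does not force $v_0$, by the choice of $v_0$. Hence $\sigma(u|v_0)\ne c(u)$. ∎

### B. Aggregating the derived rules

Assume that $T$ is a power of two. Otherwise, the algorithm uses the next power of two and stops early. A *dyadic interval* is a set $I=(a,a+m]=\{a+1,\dots,a+m\}\subseteq(0,T]$, where $m$ is a power of two dividing $a$. There are fewer than $2T$ such intervals. Define

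$$B(I)=\{X_a,X_{a+1},\dots,X_{a+m}\}.$$

Both endpoints are included, which will make blocks symmetric under time reversal.

Let $\mathcal R_a(c)$ consist of the rules obtained from $\sigma^0$ by at most $h+1$ applications of (2). Each application uses a set $B'=B(I')$, for a dyadic interval $I'$ ending by time $a$, and any pivot. The pivots have at most $2d-1$ coordinates in total, and $h+1\le d$. Therefore

$$|\mathcal R_a(c)|\le\sum_{j=0}^{h+1}(2T)^{j+2d-1}\le(2T)^{3d}.\tag{3}$$

This family increases with $a$. It is determined by $X_0,\dots,X_a$ and their labels under $c$. By Sauer's lemma [16], there are at most $(T+2)^d\le(2T)^d$ such labelings.

The *experts attached to* $I=(a,a+m]$ are the two constant predictors and the predictors $1-\sigma$, for all rules $\sigma\in\bigcup_{c}\mathcal R_a(c)$ of order one. The learner can form them before round $a+1$. Over all intervals, the number of experts is at most $2T((2T)^{4d}+2)\le e^\Gamma$, where $\Gamma=6d\ln2T$.

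> **Algorithm 1: Record Halving.** For $t=1,\dots,T$:
>
> 1. For each dyadic interval $I$ with first element $t$, create its experts $f$, with weights $w_f=1$ and rates $\eta_f=\min\{1/2,\sqrt{\Gamma/|I|}\}$.
> 2. Call an expert active if its interval contains $t$. Summing over active experts, output $p_t=\sum_f\eta_fw_ff(X_t)\big/\sum_f\eta_fw_f$.
> 3. For each active expert, put $r_{t,f}=|p_t-y_t|-|f(X_t)-y_t|$ and multiply $w_f$ by $1+\eta_fr_{t,f}$.

Fix a comparator $c$. A dyadic interval $I$ is *predictable* if one of its experts equals $c(X_t)$ at every $t\in I$. Singletons are always predictable. Define $\mathrm{cost}(I)$ as the minimum of $\sum_i\sqrt{|I_i|}$ over partitions of $I$ into predictable dyadic intervals $I_i$.

**Proposition 2.** *On every sequence of instances and labels, and over any initial segment of the rounds, the loss of RH exceeds that of $c$ by at most $2\sqrt\Gamma\,\mathrm{cost}((0,T])$.*

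*Proof.* The loss is affine in $p_t$, so $\sum_f\eta_fw_fr_{t,f}=0$. Updates therefore preserve the total weight, and every weight stays below $e^\Gamma$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, an expert attached to $I$ satisfies

$$\sum_tr_{t,f}\le\Gamma/\eta_f+\eta_f|I|$$

over every initial segment of $I$. If $|I|\ge4\Gamma$, the right side is $2\sqrt{\Gamma|I|}$. Otherwise, the left side is at most $|I|\le2\sqrt{\Gamma|I|}$. Sum over an optimal partition. ∎

To bound the cost, take a dyadic interval $I$ and a rule $\sigma$ of even order. Divide $I$ into consecutive dyadic blocks $I_1,I_2,\dots$ of length $m$. Call $I_i$ a *record* if $B(I_i)\succ B(I_j)$ for all $j<i$. The first block is always a record. Let $N_m(I,\sigma)$ be the number of records.

**Proposition 3.** *Say that $I=(a,a+n]$ carries a rule $\sigma$ if $\sigma\in\mathcal R_a(c)$ and $\sigma$ is valid on $B(I)$. Let $I$ carry a rule $\sigma$ of order $2k$. Suppose that $\alpha\ge1$ and that $\mathrm{cost}(I')\le\alpha\sqrt{|I'|}$ for every dyadic $I'\subseteq I$ carrying a rule of order $k$. Then*

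$$\mathrm{cost}(I)\le2\alpha\sum_{m=1,2,4,\dots,n}N_m(I,\sigma)\sqrt m .$$

*Proof.* The case $n=1$ is immediate. Otherwise, start from $I$ and repeatedly split record blocks in half, stopping at non-records and at singletons. The resulting partition has at most $2N_{2m}(I,\sigma)$ blocks of length $m$.

A non-record block $I'$ has an earlier block $I''\subseteq I$ of the same length with $B(I')\not\succ B(I'')$. By Proposition 1, $I'$ carries a rule of order $k$. Hence every block of length $m$ in the partition has cost at most $\alpha\sqrt m$. Summing proves the claim. ∎

## III. Records of a Reversible Chain

The following bound is the only place where reversibility enters the analysis of RH. It does not require the relation to be transitive.

**Proposition 4 (Record Bound).** *Let $Q$ be a transition matrix on $V$ that is reversible with respect to a positive law $\pi$, and let $\succ$ be an asymmetric relation on subsets of $V$. Run the chain from a law $\nu$, and put $B_i=\{X_{(i-1)m},\dots,X_{im}\}$. Let $N$ count the indices $i\le r$ with $B_i\succ B_j$ for all $j<i$. Then, for every integer $q\ge1$,*

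$$\Pr\big(N\ge15\sqrt{rq}\big)\le\|\nu/\pi\|_{L^2(\pi)}\,e^{-q}.$$

*Proof.* Since $N\le r$, we may assume $q\le r$. For $n\ge1$ and $\gamma\in(0,1)$, define the matrices

$$W_n(x,y)=\Pr\nolimits_x\big(B_n\succ B_j\text{ for all }j<n,\ X_{nm}=y\big),\qquad W=\sum_{n\ge1}\gamma^nW_n .$$

Reversing a path reverses the order of its blocks and leaves each set $B_i$ unchanged. By reversibility, the adjoint of $W_n$ in $L^2(\pi)$ is therefore

$$W_n^*(y,z)=\Pr\nolimits_y\big(B_1\succ B_j\text{ for all }1<j\le n,\ X_{nm}=z\big).$$

For $1\le i<n$, the Markov property gives $(W_iW_{n-i}^*)(x,z)=\Pr_x(E_i,\ X_{nm}=z)$, where

$$E_i=\{B_i\succ B_j\text{ for }j<i\}\cap\{B_{i+1}\succ B_j\text{ for }i+1<j\le n\}.$$

If $E_i$ and $E_{i'}$ both held with $i'\ge i+2$, then $B_{i+1}\succ B_{i'}$ and $B_{i'}\succ B_{i+1}$. So at most two of these events hold on any path. It follows that, entrywise,

$$0\le WW^*\le2\sum_{n\ge2}\gamma^nQ^{nm}.$$

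Entrywise domination of nonnegative matrices implies domination of their norms, and $\|Q\|=1$. Thus

$$\|W\|^2\le\frac2{1-\gamma}.\tag{4}$$

If $i_1<\dots<i_q$ are records and $i_0=0$, then $B_{i_l}\succ B_j$ whenever $i_{l-1}<j<i_l$. Applying the Markov property at the ends of these blocks gives

$$\mathbb E\binom Nq\le\sum_{n_1+\dots+n_q\le r}\nu W_{n_1}\cdots W_{n_q}\mathbf 1\le\gamma^{-r}\nu W^q\mathbf 1\le\gamma^{-r}\|\nu/\pi\|_{L^2(\pi)}\|W\|^q .$$

Choose $\gamma=r/(r+q)$. Then $\gamma^{-r}\le e^q$, and (4) gives $\|W\|\le2\sqrt{r/q}$. On the event $N\ge15\sqrt{rq}$, we have $\binom Nq\ge(N/q)^q\ge(15\sqrt{r/q})^q$. The result follows from Markov's inequality and $2e/15<1/e$. ∎

## IV. RH for Approximately Reversible Processes

We now bound the regret for an arbitrary process in terms of its relative entropy from a reversible chain. The reference chain is used only in the analysis.

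**Theorem 1.** *Let $(X_0,\dots,X_T)$ have any law $\mathbb P$ on $V^{T+1}$. Let $\mathbb Q$ be the law of a stationary reversible chain on $V$ with $\pi_{\min}\ge e^{-L}$, and suppose that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le K$. Then, for arbitrary labels, RH has regret*

$$R\le(C\ln2T)^{h+2}\sqrt{d\,(1+K)\,T\,(L+d\ln2T)^h}.$$

*Proof.* If $T$ is not a power of two, extend both laws to the next power of two using the reference transition matrix. This does not change their relative entropy. Fix a comparator $c$ and put

$$\tau=1+\log_2T,\qquad\Lambda=\lceil L+10d\ln2T\rceil,\qquad A=30\tau\sqrt\Lambda .$$

We use the variational inequality for relative entropy,

$$\mathbb E_{\mathbb P}F\le K+\ln\mathbb E_{\mathbb Q}e^F.\tag{5}$$

*Step 1: Few intervals have too many records.* Call a dyadic interval $I=(a,a+n]$ *atypical* if

$$N_m(I,\sigma)\ge15\sqrt{\Lambda n/m}$$

for some dyadic $m\le n$ and some $\sigma\in\mathcal R_a(c)$ of order at least two. This event is determined by $X_0,\dots,X_{a+n}$.

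Given $X_0,\dots,X_a$, the rules in $\mathcal R_a(c)$ and their relations $\succ$ are fixed. Apply Proposition 4 with $\nu$ the point mass at $X_a$, so that $\|\nu/\pi\|_{L^2(\pi)}\le e^{L/2}$. A union bound using (3) gives

$$\mathbb Q(I\text{ is atypical}\mid X_0,\dots,X_a)\le(2T)^{3d+1}e^{L/2-\Lambda}\le\frac{e^{-\Lambda/2}}{2T}.$$

By successive conditioning, these bounds multiply over disjoint intervals.

Let $Z$ be the largest number of pairwise disjoint atypical intervals. Summing over all families of disjoint dyadic intervals, including the empty family, gives

$$\mathbb E_{\mathbb Q}e^{\Lambda Z/2}\le\Big(1+\frac1{2T}\Big)^{2T}\le e.$$

By (5),

$$\mathbb E_{\mathbb P}Z\le2(1+K)/\Lambda.\tag{6}$$

*Step 2: The cost of a clean interval.* Call $I$ *clean* if none of its dyadic subintervals, including itself, is atypical. If a clean interval carries a rule of order $2^j$, then

$$\mathrm{cost}(I)\le A^j\sqrt{|I|}.\tag{7}$$

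For $j=0$, the interval is predictable. The induction step is Proposition 3, because subintervals of clean intervals are clean and $2\sum_mN_m(I,\sigma)\sqrt m\le30\tau\sqrt{\Lambda|I|}$.

*Step 3: The case $Z=0$.* Here every interval is clean. Write $N_m=N_m((0,T],\sigma^0)$. Proposition 3 and (7) give

$$\mathrm{cost}((0,T])\le2A^h\sum_mN_m\sqrt m.\tag{8}$$

The relation defined by $\sigma^0$ and $c$ is not random, so Proposition 4 applies under $\mathbb Q$ with $\nu=\pi$. It shows that $Y=mN_m^2/(225T)$ satisfies $\mathbb Q(Y\ge s)\le e^{1-s}$ for all $s\ge0$. Hence $\mathbb E_{\mathbb Q}e^{Y/2}\le2\sqrt e$, and (5) gives $\mathbb E_{\mathbb P}Y\le3(1+K)$. By Jensen's inequality, the right side of (8) has $\mathbb P$-expectation at most

$$52\,\tau A^h\sqrt{(1+K)T}.$$

*Step 4: The case $Z\ge1$.* The inclusion-minimal atypical intervals are disjoint, and every interval that is not clean contains one of them. So at most $\tau Z$ intervals are not clean. Splitting these repeatedly partitions $(0,T]$ into at most $1+\tau Z\le2\tau Z$ intervals, each clean or a singleton.

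Every interval carries $\sigma^0$. By (7) and the Cauchy–Schwarz inequality,

$$\mathrm{cost}((0,T])\le A^{h+1}\sqrt{2\tau ZT}.$$

By (6) and Jensen's inequality, the right side has $\mathbb P$-expectation at most $60\,\tau^{3/2}A^h\sqrt{(1+K)T}$.

Adding the two cases gives

$$\mathbb E_{\mathbb P}\,\mathrm{cost}((0,T])\le112\,\tau^{3/2}A^h\sqrt{(1+K)T}.$$

Proposition 2 completes the proof. ∎

**Corollary 1.** *The bound of Theorem 1 holds for every irreducible Markov chain with $\pi_{\min}\ge e^{-L}$ and $\Sigma\le K$.*

*Proof.* The matrix $Q=(P+P^*)/2$ is reversible with respect to $\pi$. By convexity,

$$\mathrm{KL}(P(x,\cdot)\|Q(x,\cdot))\le\tfrac12\mathrm{KL}(P(x,\cdot)\|P^*(x,\cdot)).$$

The chain rule and (1) give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\Sigma$. ∎

**Remark 1.** The supremum over $c$ can be moved inside the expectation. For $L\ge1$, the class has at most $e^{2dL}$ restrictions to $V$. Include all of them in the union bound of Step 1, and maximize $Y$ over them in Step 3. Theorem 1 then holds against the best concept in hindsight, with $L$ replaced by $5dL$ and $K$ by $K+2dL$.

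## V. Lower Bound

We next show that the dependence on $T$, $K$ and $L$ is necessary, even without label noise.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d\ge1$, $T\ge4$, $L\ge3\ln2T$ and $K\ge0$. There is a finite class of VC dimension at most $d$ on which every learner has expected loss at least*

$$c_0\min\Bigg\{T,\ \sqrt{(1+K)\,T\Big(\frac{L}{C_0(h+1)^3}\Big)^{h}}\Bigg\}$$

*for some realizable labeling and some chain with $\pi_{\min}\ge e^{-L}$ and $\Sigma\le K$. The chain can be taken to be stationary. If $K\le L$, it can instead be taken to be reversible.*

The proof has three parts. We construct a chain with $h+1$ time scales, construct a class that hides the label of each new record, and count the records.

### A. The chain

For $h\ge1$, put

$$b=\min\Big\{\frac L{C_0(h+1)^3},\ (T/4)^{1/h}\Big\},\qquad H=b^h.$$

If $h=0$ or $b\le1$, use the construction below with no graph coordinates, that is, with $h=0$ and $H=1$. In every case $1\le H\le T/4$, and it suffices to prove a lower bound of order

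$$\min\{T,\sqrt{(1+K)TH}\}.\tag{9}$$

For $h\ge1$, let $\Delta=16h$ and $\ell=\lceil8hb\rceil$. By the Erdős–Sachs theorem [17], for all $\Delta,g\ge3$ there is a connected $\Delta$-regular graph of girth at least $g$ with at most $\Delta^g$ vertices. Let $G$ be such a graph for $g=24\ell+1$. For a large enough absolute constant $C_0$, we have $h\ln|G|\le L/3$.

Put $n=\lfloor T/(4H)\rfloor$, so that $n\ge T/(8H)$. Let

$$\beta=\begin{cases}0,&K<1,\\ \frac1{40}\min\{1,\sqrt{K/n}\},&K\ge1.\end{cases}$$

The state space is $S=G^h\times\{0,\dots,M\}$, and the initial state is uniform. In each round, draw an independent level $J\in\{1,\dots,h+1\}$ with $\Pr(J\ge j)=b^{-(j-1)}$. (When $h=0$, take $J=1$.) Only coordinate $J$ is updated. If $J\le h$, it moves to a uniform neighbor in $G$. Otherwise, which has probability $1/H$, the chain makes a *top move*: the last coordinate takes a step $+1$ with probability $(1+\beta)/2$ and a step $-1$ otherwise.

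There are two versions of the boundary.

*Stationary version.* Take $M=4n$ and let steps wrap around modulo $M+1$. The uniform law is stationary, and $P^*$ is obtained by changing the sign of $\beta$. By (1),

$$\Sigma=\frac TH\,\beta\ln\frac{1+\beta}{1-\beta}\le24\beta^2n\le K.$$

*Reversible version, for $K\le L$.* Take $M=2\lceil\beta n+\sqrt n\rceil$ and reject steps that leave the interval. The chain is reversible, with $\pi(x)$ proportional to $((1+\beta)/(1-\beta))^{x_{h+1}}$. Hence

$$\Sigma\le\max_x\ln\frac{\mu(x)}{\pi(x)}\le3\beta M\le12(\beta^2n+\beta\sqrt n)\le K/3.$$

In both versions, $M+1\le4n+1\le2T$. Thus $\ln|S|\le2L/3$ and $\pi_{\min}\ge e^{-L}$.

### B. The concept class

Number the edges of $G$ from 1, give edge $i$ length $1+2^{-i}$, and let $D$ be the resulting distance. A path with $p$ edges has length in $[p,p+1)$. Distinct edge sets have distinct total lengths. Therefore shortest paths are unique, and $D(w,\cdot)$ is injective for each vertex $w$.

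Each $z\in G^h$ defines a linear order $<_z$ on $S$, by lexicographic comparison of the keys

$$\big(x_{h+1},\,D(z_h,x_h),\,\dots,\,D(z_1,x_1)\big).$$

Let $\mathcal G$ be the set of pairs $(z,v)\in G^h\times S$ with $D(z_j,v_j)\le2\ell$ for all $j\le h$. For $\theta\in\{0,1\}^{\mathcal G}$, give the state $x$ the instance and label

$$\phi_\theta(x)=\big(x,\ (\theta_{z,v})_{(z,v)\in\mathcal G:\ v<_zx}\big),\qquad y_\theta(x)=\bigoplus_{z:\,(z,x)\in\mathcal G}\theta_{z,x}.\tag{10}$$

Let $\mathcal X$ be the set of all these instances, over all $x$ and $\theta$. The concept $c_\theta$ equals $y_\theta(x)$ at $\phi_\theta(x)$ and equals 0 outside $\phi_\theta(S)$. In environment $\theta$, the learner observes the image of the chain under the injective map $\phi_\theta$, labeled by $c_\theta$.

**Proposition 5.** *The class $\{c_\theta\}$ has VC dimension at most $2^h$.*

*Proof.* A shattered set is labeled entirely 1 by some $c_\theta$, so it equals $\phi_\theta(U)$ for some $U\subseteq S$. Fix $u\in U$. Some $c_{\theta'}$ is 0 at $\phi_\theta(u)$ and 1 on the rest of the set.

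For $x\in U\setminus\{u\}$ we must have $\phi_{\theta'}(x)=\phi_\theta(x)$. So $x\le_zv$ at every index $(z,v)$ where $\theta$ and $\theta'$ differ. At $u$, either the instance or the label in (10) changes, so one such index satisfies $v\le_zu$. Thus each $u\in U$ has a pair $(z,v)\in\mathcal G$ with

$$x\le_zv\le_zu\qquad\text{for all }x\in U\setminus\{u\}.\tag{11}$$

In particular, all elements of $U$ have the same last coordinate.

We claim that, for $j\le h$, no three elements of $U$ agree in all coordinates above $j$ and have distinct $j$th coordinates. The claim gives $|U|\le2^h$.

Suppose that three such elements have $j$th coordinates $a_1,a_2,a_3$. Apply (11) to each. The key of $v$ lies between keys that agree above level $j$, so it agrees with them there. Comparing the entries at level $j$ gives vertices $w_1,w_2,w_3$ such that

$$D(w_i,a_{i'})\le\min\{2\ell,\ D(w_i,a_i)\}\qquad(i'\ne i).\tag{12}$$

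The $a_i$ are within $4\ell$ of each other, so all six vertices are within $6\ell$ of $a_1$. The shortest paths from $a_1$ to them form a tree. Every path in this tree has length at most $12\ell$. It is a shortest path in $G$, since otherwise $G$ would have a cycle with at most $24\ell$ edges.

Let $p$ be the median of $a_1,a_2,a_3$ in this tree. The distances $D(p,a_i)$ are distinct; relabel so that $a_3$ is closest to $p$. The vertices $a_1,a_2$ lie in different branches at $p$. Hence the path from $w_3$ to one of them, say $a_1$, passes through $p$. Then

$$D(w_3,a_1)=D(w_3,p)+D(p,a_1)>D(w_3,p)+D(p,a_3)\ge D(w_3,a_3),$$

contradicting (12). ∎

### C. Counting the mistakes

*Proof of Theorem 2.* Write $\xi_t\in S$ for the state of the chain. Draw $\theta$ uniformly and independently of the chain. Call round $t$ *hard* if there is $z$ with $(z,\xi_t)\in\mathcal G$ and $\xi_{t'}<_z\xi_t$ for all $t'<t$.

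Condition on the trajectory and consider a hard round. By (10), the bit $\theta_{z,\xi_t}$ occurs in no instance seen up to time $t$ and in no earlier label. It is a summand of the current label. The expected loss in that round is therefore $1/2$. It remains to show that the expected number of hard rounds is at least a constant times (9), since averaging over $\theta$ then gives the required environment.

*Top records.* Call a top move a *top record* if it takes the last coordinate above all its earlier values. Let $\zeta$ be the sum of the first $n$ proposed steps $\pm1$. Its mean is $\beta n$, its variance is at least $n/2$, and its centered fourth moment is $O(n^2)$. The Hölder and Paley–Zygmund inequalities give an absolute constant $c_1\in(0,1)$ with

$$\Pr(\zeta\ge\beta n+c_1\sqrt n)\ge c_1.$$

In the stationary version, the last coordinate starts in $[n,3n]$ with probability at least $1/2$. It then cannot wrap around in $n$ moves, and these moves contain at least $\zeta$ top records. In the reversible version, it starts in $[0,M/2]$ with probability at least $1/2$. Rejections at zero only raise it, so there are then at least $\min\{\zeta,M/2\}$ top records. In both versions, for an absolute constant $c_2>0$,

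$$\mathbb E\,\#\{\text{top records among the first }n\text{ top moves}\}\ge c_2\min\{n,\sqrt{(1+K)n}\}.\tag{13}$$

For $i\le n$, the $i$th top move occurs at expected time $iH\le T/4$. It therefore occurs by time $T/2$ with probability at least $1/2$. Its time is independent of whether it is a top record.

*Rounds after a top record.* Condition on the history up to a top record at time $s\le T/2$. Fix an integer $t\in[s,s+H-1]$. There are at least $H/2$ such integers, all at most $T$. The probability that $(s,t]$ contains no top move is at least $1/e$.

For $j\le h$, let $s_j\in[s,t]$ be the time of the last move of level greater than $j$. Let $z_j$ be coordinate $j$ at that time, and let $n_j$ count its moves in $(s_j,t]$. A move of level at least $j$ has level greater than $j$ with probability $1/b$. Reading the levels backwards from $t$ gives $\mathbb En_j\le b$, so

$$\Pr(n_j>\ell)\le\frac1{8h}.$$

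Given the levels, with $n_j\le\ell$, these moves stay in a ball around $z_j$ that is a tree. The increments of the unweighted distance from $z_j$ dominate independent signs that equal $+1$ with probability $1-1/\Delta$. By the gambler's ruin formula, all backward partial sums of these signs are positive with probability at least $1-2/\Delta=1-1/(8h)$. In that event, the final position is strictly farther from $z_j$ than each earlier position of this walk. The same is then true for the distance $D$.

With probability at least $1/e-1/4>1/10$, there is no top move in $(s,t]$ and, for every $j\le h$, we have $n_j\le\ell$ and the final position is strictly farthest. We check that round $t$ is then hard.

- We have $(z,\xi_t)\in\mathcal G$, since each of the distances involved is less than $\ell+1\le2\ell$.
- If $t'<s$, the last coordinate of $\xi_{t'}$ is smaller than that of $\xi_t$.
- If $s\le t'<t$, let $j$ be the highest level that moves in $(t',t]$. The two states agree above $j$, and $s_j\le t'$. Coordinate $j$ of $\xi_{t'}$ is thus an earlier position of the walk from $z_j$, so $\xi_{t'}<_z\xi_t$.

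Different top records produce different rounds in this count, because $s$ is the last top move up to time $t$. By (13), the expected number of hard rounds is at least

$$\frac12\cdot\frac H2\cdot\frac1{10}\cdot c_2\min\{n,\sqrt{(1+K)n}\}.$$

Since $n\ge T/(8H)$, this is at least a constant times (9). ∎

**Corollary 2.** *Let $T\ge4$, $K\ge0$ and $L\ge\max\{d,3\ln2T\}$, and put $\rho=(C\ln2dT)^{2(h+1)}$. Then*

$$\frac1\rho\ \le\ \frac{R^*(T,d,L,K)}{\min\big\{T,\sqrt{(1+K)\,T\,L^{\lfloor\log_2d\rfloor}}\big\}}\ \le\ \rho .$$

*The same bounds hold when the labels are required to be realizable.*

*Proof.* For the upper bound, combine Corollary 1 with $R\le T$, $d<2^{h+1}$ and $L+d\ln2T\le2L\ln2T$. For the lower bound, use Theorem 2 and $h+1\le\log_22d$. ∎

## VI. Conclusions

We determined the worst-case regret of learning a VC class along an unknown Markov chain, up to logarithmic factors for each fixed dimension. One algorithm attains it without information about the chain. In the range of Corollary 2, the upper and lower bounds also match within each of the following families. The rates are capped at $T$ and omit the factor $\rho$.

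| Chain | Minimax regret |
|---|---|
| Reversible, stationary start | $\sqrt{T\,L^{\lfloor\log_2d\rfloor}}$ |
| Reversible, arbitrary start | $\sqrt{T\,L^{\lfloor\log_2d\rfloor+1}}$ |
| Stationary, entropy production at most $s$ per step | $(\sqrt T+T\sqrt s)\,\sqrt{L^{\lfloor\log_2d\rfloor}}$ |

In particular, for stationary reversible chains, a regret bound independent of the size of the chain holds for every class of VC dimension one. No such sublinear bound holds for all classes of VC dimension two.

Three limitations remain. We do not determine the power of $\log T$. The lower bound is a worst case over classes, and particular classes can have a smaller exponent of $L$. Finally, RH maintains $T^{O(d)}$ experts, which is polynomial only for fixed $d$.
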